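# The Limit of Lazy Queries in Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy zeroth-order (ZO) methods skip function queries when the loss changes slowly. The LAZO method of Xiao, Ling and Chen saves at most half of the queries of the two-point method. We determine how much any method can save. Suppose that consecutive convex 1-Lipschitz losses on a subset of the unit ball differ by at most $V$, and that $Q$ queries are available over $T$ rounds. For $d^4\log^3T\lesssim Q\le 2T$, we prove that the minimax regret is, up to logarithmic factors,
$$\min\Big\{T\sqrt{d/Q},\ \ 1+\frac{VdT}{\sqrt Q}+\frac{Vd^{5/2}T^2}{Q^2}\Big\}.$$
The lower bound holds for all randomized algorithms with exact, adaptive queries. When $V\ge d^{-1/2}$, the two-point regret $O(\sqrt{dT})$ therefore requires $\tilde\Omega(T)$ queries. At the scale $V=T^{-1/2}$ tested by the rules of LAZO, $\tilde\Theta(d\sqrt T)$ queries are necessary and sufficient once $T\ge d^6$.

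## 1 Introduction

A ZO method sees a loss only through its values, and obtaining these values is often its main cost. We study this cost in online convex optimization (OCO). In round $t$, the learner commits to a point $x_t\in\mathcal X\subset\mathbb R^d$ and may then query the loss $f_t$. Its regret is
$$\mathcal R_T\triangleq\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)\Big].$$

Two queries per round give regret $O(\sqrt{dT})$ [2]. Xiao, Ling and Chen [1] asked whether queries can be saved at no cost in regret. Their method, LAZO, omits the second query if the first value is close to the one observed a round earlier. Under a symmetry assumption, they obtain the same $O(\sqrt{dT})$ bound.

LAZO still makes between $T$ and $2T$ queries, however slowly the losses move. This leaves the following question.

> *Given the temporal variation of the losses, how few queries can preserve the two-point regret?*

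We answer it by characterizing the trade-off between regret, variation and query budget.

### 1.1 Related works

Three lines of work bear on this question.

**ZO with slowly varying losses.** Residual feedback [4] and LAZO [1] exploit small changes in function values. Two-point methods can exploit slowly changing or predictable gradients [5, 6]. All of these methods query in every round.

**Learning with few observations.** Label-efficient prediction with $Q$ observations has regret of order $T/\sqrt Q$ [7]. Mitra and Gopalan [8] refine this using the variation of the losses around their mean, which can be of order $T$ even when consecutive losses are close. Closest to our upper bound, Russo et al. [9] obtain the rate $\min\{T/\sqrt Q,T^2/Q^2\}$ for experts, when a query reveals the best action *before* the decision and all losses after it. Di Gregorio et al. [10] study pairwise probes for convex losses. We take from this line the idea that gains from probing can cancel the variance term of exponential weights. Our queries return single values and come after the decision.

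**Lower bounds for ZO.** Duchi et al. [3] prove the $\sqrt{d/Q}$ rate with independent Gaussian linear losses, which vary rapidly. Recent bounds treat a fixed function with exact [11, 12] or noisy [13] values. Our construction starts from the losses of [3]. Masking them by a convex function with a hidden opening is related to the wall of [14] and the tube of [13]. We also use a Gaussian form of the fingerprinting argument [15].

### 1.2 Our contributions

- **C1)** We prove a regret lower bound in terms of the dimension, horizon, query budget and temporal variation (Theorem 1).
- **C2)** We give an algorithm that matches it in all four parameters, up to logarithmic factors, whenever $Q\gtrsim d^4\log^3T$ (Theorem 2). No symmetry or smoothness assumption is needed.
- **C3)** We deduce the number of queries required for the two-point regret, which shows how far the query count of LAZO can be improved (Corollary 1).

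## 2 Lazy Queries under a Total Budget

### 2.1 Preliminaries

The losses are fixed before the game and satisfy the following assumptions, where $\mathbb B$ is the Euclidean unit ball.

**Assumption 1 (Convex Lipschitz losses).** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz.

**Assumption 2 (Bounded set).** The set $\mathcal X\subseteq R\mathbb B$ is compact and convex, with nonempty interior.

**Assumption 3 (Temporal variation).** For all $t\ge2$ and $x\in\mathcal X$, $|f_t(x)-f_{t-1}(x)|\le V$.

Thus $V$ bounds the quantity called $V_{\rm f}$ in [1]. After choosing $x_t$, the learner may adaptively query the exact value of $f_t$ at any number of points, possibly none. As in [1, 2], these points may lie outside $\mathcal X$. There is no other feedback, and at most $Q$ queries are allowed in total. The learner knows $\mathcal X,L,V,T,Q$.

Write $\nu\triangleq V/(LR)$. Outside the statements of the main results, we rescale so that $L=R=1$. The letters $c,C,C_0,C_1,C_2$ denote positive universal constants, and tildes hide powers of $\log T$.

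An *$\epsilon$-minorant of $f$ at $y\in\mathcal X$* is an affine function $a$ with $a\le f$ on $\mathcal X$ and $a(y)\ge f(y)-\epsilon$. The first lemma is standard; see [16].

**Lemma 1 (Minorants).** *Let $f$ be convex and 1-Lipschitz, and let $0<\epsilon\le1/2$. With $d+1$ queries, one can compute an $\epsilon$-minorant at a given point with probability at least $1-\epsilon$. With $O(d\log(1/\epsilon))$ such minorants and as many function values, one can minimize $f$ over $\mathcal X$ to accuracy $3\epsilon$.*

Let $\pi$ be a log-concave density on $\mathcal X$ with mean $z$ and covariance $\Sigma$. Put $M=\Sigma^{1/2}/8$, and call $z+M\mathbb B$ the *core* of $\pi$.

**Lemma 2 (Variance and curvature).** *The core lies in $\mathcal X$. Let $\|g\|\le1/80$ and $D\le1$, and let $\Gamma:\mathbb R^d\to[0,\infty)$ be convex and at least $D$ at some point of the core. Then, for a constant $C_0\ge1$,*
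$$\log\mathbb E_{X\sim\pi}\exp\big(-\langle g,M^{-1}(X-z)\rangle-\Gamma(X)\big)\le C_0\|g\|^2-D/20 .$$

### 2.2 Observation: A query also predicts the next losses

This subsection gives intuition only. Take $d=1$ and linear losses, with one query at a random time in every $\ell=T/Q$ rounds. Using the previous query as a control variate leaves an error of order $V\ell$. This leads to regret $V\ell^2\sqrt Q$, so at $V=T^{-1/2}$ it takes $T^{2/3}$ queries to reach regret $\sqrt T$.

However, a slope of size $G$ keeps its sign for $G/V$ rounds. A learner who sees it and briefly moves downhill gains about $G^2/V$. This gain is quadratic in $G$, like the variance term in the regret, and can cancel that term. Only slopes $G\lesssim V$ vanish too quickly to be used. The remaining regret is $V\ell^2+V\sqrt{\ell T}$.

### 2.3 Key idea: Probe often and update lazily

In high dimension, a slope at $z$ need not yield a descent direction that is cheap to find. When a probe fails for this reason, the loss is curved on the core, and Lemma 2 turns that curvature into a gain instead.

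The algorithm probes in every slot of $\ell$ rounds. It computes full minorants in about one slot in $d$, and whenever a cheap test in the spirit of LAZO finds large differences in value. Set
$$\lambda=20\log T,\qquad \epsilon=T^{-3},\qquad \rho=\min\{1,\sqrt{\lambda/d}\},\qquad \beta=3\rho V,$$
$$\ell=\lceil C_2\lambda T/Q\rceil,\qquad \theta_0=\beta\max\Big\{40\ell,\sqrt{T/(d^3\ell\lambda)}\Big\},\qquad C_1=19200\,C_0 .$$
From now on, "minorant" means $\epsilon$-minorant.

**Algorithm 1.** Play any point in round 1. Let $\pi$ be uniform on $\mathcal X$ and let $\theta=\theta_0$. For each successive slot $I=\{t_0+1,\dots,t_0+\ell\}$, do the following.

1. **Test.** Compute $z,M$ from $\pi$. Let $U$ consist of $\lceil\lambda\rceil$ independent uniform unit vectors and their negatives. Write $S_t=\max_{u\in U}f_t(z+Mu)-f_t(z)$. Measure $S_{t_0}$ at the end of round $t_0$.

2. **Alarm slot, if $S_{t_0}>d\theta$.** Still in round $t_0$, compute a $3\epsilon$-minimizer $\hat x$ of $f_{t_0}$, and a minorant $a$ of $f_{t_0}$ at a point $z+Mu$ attaining $S_{t_0}$. Play $\hat x$ throughout $I$. Set $N=d$ and
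$$\psi=\ell\big[2V\ell+3\epsilon-(a-f_{t_0}(\hat x)+3\epsilon)_+\big].$$

3. **Quiet slot, otherwise.** Independently draw $s,\tau$ uniformly from $I$ and $\chi\sim{\rm Bernoulli}(1/d)$. Let $a_t$ denote a minorant of $f_t$ at $z$, and let $g_t=M\nabla a_t$.
   - *Probe.* In round $s$, find $u\in U$ maximizing $\Delta=f_s(z)-f_s(z+Mu)$. If $\chi=1$, also compute $a_s$.
   - *Play.* Set $x_t=z+Mu/100$ if $t>s$ and $\Delta>\beta(t-s)$. Otherwise set $x_t=z$.
   - *Lazy rule.* In round $\tau$, measure $S_\tau$. If $S_\tau>\theta$, set $N=\omega=1$. Otherwise set $N=0$ and $\omega=d\chi$. If $\omega>0$, compute $a_\tau$.
   - *Curvature.* If $\chi=1$, compute minorants of $f_\tau$ at all points of $z+MU$. If also $s<\tau$ and $g_s\ne g_\tau$, compute one at $z+M(g_s-g_\tau)/\|g_s-g_\tau\|$. Let $\bar a$ be the maximum of these minorants and $a_\tau$.
   - Omitting terms with coefficient zero, set
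$$\psi=\ell\omega\,(f_\tau(z)-a_\tau)-\ell d\chi\,(\bar a-a_\tau).$$

4. **Update.** With $\Lambda=C_1d^2\ell\theta$, replace $\pi$ by $\pi^+\propto\pi e^{\psi/\Lambda}$. If the sum of $N$ since the last restart has reached $2\cdot10^4C_1d^3\log T$, restart: double $\theta$ and make $\pi$ uniform.

In a final incomplete slot, play a $3\epsilon$-minimizer of the loss preceding it. If the budget runs out, play arbitrarily. Every $\psi$ is concave, so $\pi$ stays log-concave.

## 3 Theoretical Analysis

We first describe the obstacle to a lower bound and then state the results. All proofs are in the supplementary material.

### 3.1 Challenge: Slow noise helps the learner

A lower bound must hide a weak signal under noise. Under Assumption 3, large noise lasts for many rounds, so the learner can profit from it and achieve negative regret.

We limit this profit by penalizing points outside a ball of radius about $d^{-1/2}$. The comparator escapes the penalty through a thin spike that the learner cannot find. The center of the ball approaches the comparator in $d$ independent steps, and each phase carries information about one step only.

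Formally, let $\mathcal X=\mathbb B$, $T\ge Cd$ and $d^2\le Q\le2T$. Put $\mu=\sqrt{d^3/Q}$ and
$$r=\frac2{\sqrt d},\qquad \alpha=\frac d{16\sqrt{\lambda Q}},\qquad w=\max\Big\{1,\Big\lfloor\frac{T\max\{\mu,\mu^2\}}{2^{20}\lambda^2Q}\Big\rfloor\Big\},$$
$$n=\Big\lfloor\frac T{3dw}\Big\rfloor,\qquad \gamma=\min\Big\{1,\frac{Vw}{3r}\Big\}.$$
Draw independent standard Gaussian vectors $\zeta_i,\xi_{ij}\in\mathbb R^d$ for $i\le d$ and $j\le n$. Define
$$z_i=\frac{\zeta_1+\dots+\zeta_{i-1}}{d\sqrt\lambda},\qquad x^\circ=z_{d+1},\qquad c_{ij}=\frac{\xi_{ij}-\alpha\zeta_i}{2\sqrt{d\lambda}},$$
$$K_i={\rm conv}\big((z_i+r\mathbb B)\cup\{x^\circ\}\big),\qquad P_i(x)={\rm dist}(x,K_i),$$
$$F_{ij}(x)=\max\{P_i(x),\ r+\langle c_{ij},x-z_i\rangle\}.$$

There are $d$ phases. Phase $i$ consists of $n$ *pulses* followed by a *transition*.

- Pulse $(i,j)$ lasts $2w-1$ rounds. Its losses are $f_t=\gamma[(1-h_t)P_i+h_tF_{ij}]$, where $h_t$ runs through $\frac1w,\frac2w,\dots,1,\dots,\frac2w,\frac1w$.
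- The transition lasts $w$ rounds. Its losses are $\gamma[(1-\frac kw)P_i+\frac kwP_{i+1}]$ for $k=1,\dots,w$.

Any remaining rounds have loss $\gamma P_{d+1}$.

### 3.2 Results in online convex optimization

**Lemma 3 (Validity).** *The phases fit into $T$ rounds. With probability $1-O(T^{-4})$, we have $x^\circ\in\mathbb B$, and the losses are convex, $\gamma$-Lipschitz and satisfy Assumption 3.*

**Theorem 1 (Lower bound).** *Let $\mathcal X=R\mathbb B$, $T\ge Cd$ and $d^2\le Q\le2T$. For every randomized algorithm with budget $Q$, there are losses satisfying Assumptions 1–3 for which*
$$\mathcal R_T\ge\frac{cLR}{\log^{7/2}T}\min\Big\{T\sqrt{\frac dQ},\ \ 1+\frac{\nu dT}{\sqrt Q}+\frac{\nu d^{5/2}T^2}{Q^2}+\frac{\nu d^4T^2}{Q^{5/2}}\Big\}.$$

The last term is dominated by the preceding one exactly when $Q\ge d^3$.

For the upper bound we analyze an idealized run of Algorithm 1. It is defined in Section A.5 and agrees with the real run with probability $1-O(1/T)$.

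**Lemma 4 (One slot).** *Let $V\ge T^{-2}$ and $T\ge\max\{4,d\}$. In the idealized run, conditionally on the history before a slot $I$, every $x\in\mathcal X$ satisfies*
$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(x)\big)\le\mathbb E\Big[\Lambda\log\frac{\pi^+(x)}{\pi(x)}-10^{-4}\ell\theta N\Big]+\ell\Big(\frac{\beta^2}\theta+3\epsilon\Big).$$

The negative term pays for all restarts, which gives the matching bound.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, if $T\ge2$ and $Cd^4\log^3T\le Q\le2T$, an algorithm with budget $Q$ achieves*
$$\mathcal R_T\le CLR\min\Big\{T\sqrt{\frac dQ},\ \ 1+\frac{\nu dT\log^{3/2}T}{\sqrt Q}+\frac{\nu d^{5/2}T^2\log^{7/2}T}{Q^2}\Big\}.$$

**Corollary 1 (Queries needed for the two-point regret).** *Let $T\ge Cd^2$ and*
$$Q_\nu\triangleq\min\big\{T,\ d\,(\nu^2T+\nu^{1/2}T^{3/4})\big\}.$$
*Regret $O(LR\sqrt{dT})$ is achievable with $\tilde O(Q_\nu+d^4)$ queries. On the ball, every budget $Q\ge d^2$ that achieves it is $\tilde\Omega(Q_\nu)$.*

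If $\nu\ge d^{-1/2}$, then $Q_\nu=T$, so no method saves more than a polylogarithmic factor over the two-point method.

With the parameters of [1, Theorem 1], both LAZO rules skip a query only if consecutive observed values differ by $O(LR/\sqrt T)$. At this scale, $\nu=T^{-1/2}$, the optimal budget is $\tilde\Theta(d\sqrt T)$ for $T\ge d^6$, whereas LAZO uses at least $T$ queries.

## 4 Conclusions

We have determined the minimax regret of ZO optimization under temporal variation and a total query budget, up to logarithmic factors, for $d^4\log^3T\lesssim Q\le2T$. Some polynomial restriction on $Q$ is necessary, since the last term of Theorem 1 changes the rate below $d^3$. We do not determine the rate in general for $Q$ below $d^4\log^3T$.

Algorithm 1 needs to know $V$, uses exact moments of log-concave densities, and occasionally makes $O(d^2\log T)$ queries in one round. Whether the same rate is attainable with at most two queries in each round remains open.

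---

# Supplementary Material

## A Proofs of the results in online convex optimization

We use the following facts from [17, Section 5]. Marginals of log-concave densities are log-concave. A real log-concave variable $Y$ with mean 0 and variance 1 has density at most 1, and satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|>t)\le e^{1-t}$.

### A.1 Proof of Lemma 1

Draw $y'$ uniformly from $y+[-b,b]^d$, where $b=\epsilon/(8\sqrt d)$. Let $\hat g$ be the vector of forward differences at $y'$ with step $h$. By convexity, almost surely
$$0\le\hat g_i-\partial_if(y')\le\partial_if(y'+he_i)-\partial_if(y').$$
The right side has expectation at most $h/b$, since $|\partial_if|\le1$. For small enough $h$, depending only on $d$ and $\epsilon$, Markov's inequality gives $\|\hat g-\nabla f(y')\|\le\epsilon/12$ with probability at least $1-\epsilon$. We have $\|x-y'\|\le3$ on $\mathcal X$ and $\|y-y'\|\le\epsilon/8$. Hence, on this event,
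$$a(x)=f(y')+\langle\hat g,x-y'\rangle-\epsilon/4$$
is an $\epsilon$-minorant at $y$.

To minimize $f$, start from $\mathcal X$. Repeatedly take a minorant $a$ at the centroid $y$ of the current set, and discard $\{a>a(y)\}$. If $a$ is constant, then $y$ is $\epsilon$-optimal. Otherwise the volume is multiplied by at most $1-1/e$.

After $O(d\log(1/\epsilon))$ cuts, some $x\in(1-\epsilon)x^*+\epsilon\mathcal X$ has been discarded, where $x^*$ minimizes $f$ on $\mathcal X$. At that cut, $f(y)\le a(x)+\epsilon\le f(x^*)+3\epsilon$. Return the centroid of least value. ∎

### A.2 Proof of Lemma 2

Every closed halfspace that meets the core has $\pi$-mass at least $1/e-1/8\ge1/5$. By separation, the core lies in $\mathcal X$.

We may assume $D\ge0$. The variable $Z=-\langle g,M^{-1}(X-z)\rangle$ is log-concave with mean zero and standard deviation $8\|g\|\le1/10$. The tail bound and $e^Z\le1+Z+Z^2e^{|Z|}$ give $\mathbb Ee^Z\le1+C_0\|g\|^2$.

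By convexity, $\Gamma\ge D$ on a closed halfspace $H$ that meets the core. Moreover, $\mathbb E[e^Z\mathbf 1_H]\ge\pi(H)-\mathbb E|Z|\ge1/10$. Therefore
$$\mathbb Ee^{Z-\Gamma}\le\mathbb Ee^Z-(1-e^{-D})/10\le1+C_0\|g\|^2-D/20 .$$
Taking logarithms completes the proof. ∎

### A.3 Proof of Lemma 3

Since $Q\ge d^2$, we have $\alpha\le1$ and $\max\{\mu,\mu^2\}/Q\le1/d$. Thus $w\le T/(3d)$ and $n\ge1$. A phase lasts at most $3nw\le T/d$ rounds. The weights of a pulse sum to $w$, so their total over all pulses is
$$W\triangleq dnw\in[T/6,T].\tag{1}$$

A standard Gaussian vector in $\mathbb R^m$ has squared norm above $m\lambda$ with probability at most $(\sqrt2e^{-\lambda/4})^m\le2T^{-5}$. The vectors $x^\circ$ and $x^\circ-z_{i+1}$ have covariance at most $I/(d\lambda)$, and the latter is independent of $c_{ij}$. So the following event $\mathcal G$ has probability $1-O(T^{-4})$: for all $i,j$,
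$$\|\zeta_i\|,\|\xi_{ij}\|\le\sqrt{d\lambda},\qquad\|x^\circ\|\le1,\qquad|\langle c_{ij},x^\circ-z_{i+1}\rangle|\le\|c_{ij}\|\,r/2 .$$
On $\mathcal G$,
$$\|c_{ij}\|\le1,\qquad\|z_{i+1}-z_i\|\le r/2,\qquad|\langle c_{ij},x^\circ-z_i\rangle|\le r.\tag{2}$$
Hence the losses are convex and $\gamma$-Lipschitz.

By (2), $\langle c_{ij},x-z_i\rangle\le r$ on $K_i$, which gives $P_i\le F_{ij}\le P_i+2r$ everywhere. The Hausdorff distance between $K_i$ and $K_{i+1}$ is at most $r/2$, so $|P_i-P_{i+1}|\le r/2$.

Within a pulse, consecutive losses therefore differ by at most $2\gamma r/w$, and within a transition by at most $\gamma r/(2w)$. The first and last losses of a pulse lie between $\gamma P_i$ and $\gamma(P_i+2r/w)$. So all consecutive losses, including those at junctions, differ by at most $3\gamma r/w\le V$. ∎

### A.4 Proof of Theorem 1

Use the losses of Section 3.1 on $\mathcal G$, and zero losses otherwise. It suffices to bound the regret averaged over this distribution.

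**Step 1: The spike is not seen.** Consider a *simulated run* with the same random seed. It uses the losses of Section 3.1 on the whole probability space, with each $P_i$ replaced by
$$P_i^0(x)=(\|x-z_i\|-r)_+ .$$
Everything in this run up to the end of phase $i$ is independent of $x^\circ-z_{i+1}$.

Let $x$ be played or queried in phase $i$ of the simulated run, and let $k\in\{i,i+1\}$. If $\|x-z_k\|\le r$, then $P_k(x)=P_k^0(x)=0$. Otherwise put $u=(x-z_k)/\|x-z_k\|$. By independence, $\langle u,x^\circ-z_{i+1}\rangle\le r/2$ except with probability $2T^{-5}$. On $\mathcal G$, this inequality implies
$$K_k\subseteq\{y:\langle u,y-z_k\rangle\le r\},$$
and then $P_k(x)=P_k^0(x)$.

At most $3T$ points are played or queried, and $P_{d+1}=P^0_{d+1}$. Thus, outside an event of probability $O(T^{-4})$, $\mathcal G$ holds and the two runs have the same decisions, replies and incurred losses.

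**Step 2: Reduction to linear terms.** In the simulated run, for $t$ in pulse $(i,j)$, put
$$\bar x_t=(x_t-z_i)\,\mathbf 1\{\|x_t-z_i\|\le2r\}.$$
Since $P_i^0>r$ outside $z_i+2r\mathbb B$, the learner loses at least $\gamma h_t(r+\langle c_{ij},\bar x_t\rangle)$. By (2), on $\mathcal G$ the real loss of $x^\circ$ is $\gamma h_t(r+\langle c_{ij},x^\circ-z_i\rangle)$. In all other rounds, $x^\circ$ has loss zero and the learner's loss is nonnegative.

Outside the exceptional event, the regret is therefore at least $\gamma Y/(2\sqrt{d\lambda})$, where
$$Y=\sum_{i,j}\ \sum_{t\in\text{pulse }(i,j)}h_t\,\langle\xi_{ij}-\alpha\zeta_i,\ \bar x_t+z_i-x^\circ\rangle .$$
Both the real regret and $\gamma Y/(2\sqrt{d\lambda})$ have $L^2$ norm $O(\gamma T)$. Cauchy–Schwarz on the exceptional event gives
$$\mathcal R_T\ge\frac{\gamma\,\mathbb EY}{2\sqrt{d\lambda}}-O(\gamma/T).\tag{3}$$
Also, $\mathbb E\langle\xi_{ij}-\alpha\zeta_i,z_i-x^\circ\rangle=\alpha/\sqrt\lambda$. So the comparator contributes $W\alpha/\sqrt\lambda$ to $\mathbb EY$.

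**Step 3: What the queries reveal.** Let $q_{ij}$ be the expected number of queries in pulse $(i,j)$ of the simulated run, and let $q_i=\sum_jq_{ij}$. Then $\sum_iq_i\le Q$.

Let $\mathcal F_t$ be generated by the seed, all $\zeta_i$, and the measurements $\langle\xi_{ij},x-z_i\rangle$ for every query $x$ made in a pulse $(i,j)$ before round $t$. These determine $\bar x_t$. Put $m_{ij,t}=\mathbb E[\xi_{ij}\mid\mathcal F_t]$.

By successive Gaussian conditioning, $m_{ij,t}$ is the projection of $\xi_{ij}$ onto the span of its measured directions. Each query changes at most one of these vectors. The change is a unit vector determined by the past, multiplied by a fresh $N(0,1)$ variable. The triangle inequality and orthogonality of martingale increments yield
$$\mathbb E\|m_{ij,t}\|\le\min\{q_{ij},\sqrt{q_{ij}}\},\qquad\mathbb E\Big\|\sum_jm_{ij,t}\Big\|\le\sqrt{q_i}.\tag{4}$$

**Step 4: The gain from the signal.** The Gaussian vector $\zeta_i+\alpha\sum_j\xi_{ij}$ is uncorrelated with every $c_{ij}$. It is therefore independent of the collection formed by $(c_{ij})_j$, the earlier phases and the seed. This collection determines $\bar x_t$ in the pulses of phase $i$. Hence
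$$-\alpha\,\mathbb E\langle\zeta_i,\bar x_t\rangle=\alpha^2\,\mathbb E\Big\langle\sum_jm_{ij,t},\bar x_t\Big\rangle\ge-2r\alpha^2\sqrt{q_i}.$$
Summed with weights $h_t$, these terms lower $\mathbb EY$ by at most
$$2r\alpha^2W\sqrt{Q/d}=\frac{W\alpha}{4\sqrt\lambda}.$$

**Step 5: The gain from the noise.** We have $\mathbb E\langle\xi_{ij},\bar x_t\rangle\ge-2r\,\mathbb E\|m_{ij,t}\|$. If $w=1$, a pulse is a single round and $m_{ij,t}=0$ in that round.

If $w\ge2$, put $p=wQ/T\le2^{-20}\lambda^{-2}\max\{\mu,\mu^2\}$. By (1) and (4), the noise terms lower $\mathbb EY$ by at most
$$2rw\min\{Q,\sqrt{dnQ}\}\le2rT\min\{p,\sqrt p\}\le\frac{2rT\mu}{2^{10}\lambda}=\frac{dT}{256\lambda\sqrt Q}.$$

**Step 6: Conclusion.** Steps 2, 4 and 5 give
$$\mathbb EY\ge\frac34\cdot\frac T6\cdot\frac{\alpha}{\sqrt\lambda}-\frac{dT}{256\lambda\sqrt Q}=\frac{dT}{256\lambda\sqrt Q}.$$
Since $Q\le2T$ and $T\ge C$, the error in (3) can be absorbed, and
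$$\mathcal R_T\ge c\lambda^{-3/2}\min\big\{T\sqrt{d/Q},\ Vw\,dT/\sqrt Q\big\}.$$
Substituting $w\ge c\lambda^{-2}\big(1+(\mu+\mu^2)T/Q\big)$ gives the three terms containing $\nu$.

For the constant term, let all losses equal $\pm\langle e_1,x\rangle$, with a single random sign. The first round has expected regret 1, and later rounds have nonnegative regret. Taking the harder of the two constructions proves the theorem. ∎

### A.5 Proof of Lemma 4

**The idealized run.** We ignore the budget and replace every failed minorant by an exact supporting affine function. For the analysis, in each slot we draw the minorants $a_t$ at $z$ for all $t\in I$ in advance, whether or not the algorithm will compute them. We then redraw $U$ until, for all $s,t\in I$,
$$G_t\triangleq\max_{u\in U}\langle g_t,u\rangle\ge\frac{\|g_t\|}{2\sqrt d},\qquad\max_{u\in U}\langle g_t-g_s,u\rangle\le\rho\|g_t-g_s\|.\tag{5}$$

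A uniform unit vector satisfies $\mathbb P(|u_1|\ge1/(2\sqrt d))\ge3/16$, by Paley–Zygmund and $\mathbb Eu_1^4\le3/d^2$. It also satisfies $\mathbb P(|u_1|>\rho)\le2e^{-\lambda/2}$. Hence, with probability $1-O(1/T)$, no redrawing occurs in any slot, and no minorant fails before the budget is reached.

Condition on the past, on $(a_t)_{t\in I}$ and on $U$. We will use
$$4\epsilon\le V,\qquad\epsilon\le\theta,\qquad\theta\ge40\beta\ell,\qquad d\theta\ge120V\ell .$$
Put $\Psi=\Lambda\log\mathbb E_\pi e^{\psi/\Lambda}$, so that $\Lambda\log(\pi^+/\pi)=\psi-\Psi$.

**Alarm slots.** For $t\in I$ and $x\in\mathcal X$,
$$f_t(\hat x)-f_t(x)\le2V\ell+\min\{3\epsilon,\ f_{t_0}(\hat x)-a(x)\}=\psi(x)/\ell .$$
The convex function $(a-f_{t_0}(\hat x)+3\epsilon)_+$ is at least $d\theta-\epsilon$ at the core point that raised the alarm. Since $\ell d\theta\le\Lambda$, Lemma 2 with $g=0$ gives
$$\Psi\le3V\ell^2-\ell d\theta/20\le-\ell\theta N/40 .$$
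These two inequalities prove the claim.

**Quiet slots, Step 1: Changes of slope reveal curvature.** Let $B_t=f_t-a_t$ and $b_t=\max_{u\in U}B_t(z+Mu)\ge0$. Since $0\le B_t(z)\le\epsilon$, every $u\in U$ satisfies
$$\langle g_t,u\rangle-\epsilon\le f_t(z+Mu)-f_t(z)\le\langle g_t,u\rangle+b_t.\tag{6}$$
As $U=-U$ and $S_t\le d\theta+2V\ell$, we obtain
$$G_t\le S_t+\epsilon\le2d\theta,\qquad b_t\le S_t+G_t+\epsilon\le4d\theta,\qquad S_t\le G_t+b_t.\tag{7}$$

For $s<t$ define
$$E_{s,t}=\Big(\max_{u\in U}\langle g_t-g_s,u\rangle-\beta(t-s)\Big)_+,$$
and set $E_{s,t}=0$ for $s\ge t$. Put
$$D_{s,t}=\max\{b_t,E_{s,t}\}\le4d\theta,\qquad\bar D=\frac1\ell\sum_{s,t\in I}D_{s,t}\ge\sum_{t\in I}b_t .$$

Suppose that $s<t$ and $g_s\ne g_t$, and let $v=(g_s-g_t)/\|g_s-g_t\|$. Assumption 3 at the points $z$ and $z+Mv$ gives
$$\begin{aligned}B_t(z+Mv)&\ge f_s(z+Mv)-f_s(z)-2V(t-s)-\langle g_t,v\rangle\\&\ge\|g_s-g_t\|-3V(t-s).\end{aligned}$$
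Together with $B_t\ge0$, (5) and $\rho\le1$, this yields $B_t(z+Mv)\ge E_{s,t}$. Consequently, the nonnegative convex function $\bar a-a_\tau$ is at least $D_{s,\tau}-\epsilon$ at some point of the core.

**Step 2: The update.** Averaging $\psi$ over $\chi$ gives $\ell(f_\tau(z)-\bar a)$, and $\bar a\le f_\tau$ on $\mathcal X$. Thus
$$\mathbb E\psi(x)\ge\sum_{t\in I}\big(f_t(z)-f_t(x)\big).\tag{8}$$

In both cases of the lazy rule, (7) gives $\omega G_\tau\le2d\theta$. By (5), we get $\ell\omega\|g_\tau\|/\Lambda\le4/C_1\le1/80$. We also have $\ell dD_{s,\tau}/\Lambda\le1$. Lemma 2 therefore gives
$$\Psi\le\ell\omega\epsilon+\frac{4C_0\ell}{C_1}\cdot\frac{\omega^2G_\tau^2}{d\theta}-\frac{\ell d\chi\,(D_{s,\tau}-\epsilon)}{20}.$$

Let $\phi(G)=\min\{G,G^2/\theta\}$. From $\omega\le d$ and $\omega G_\tau\le2d\theta$ we get $\omega^2G_\tau^2/(d\theta)\le2\omega\,\phi(G_\tau)$. Averaging over $\chi,s,\tau$, and using $\mathbb E_\chi\omega=1$, gives
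$$\mathbb E\Psi\le\frac1{2400}\sum_{t\in I}\phi(G_t)-\frac{\bar D}{20}+2\ell\epsilon.\tag{9}$$

**Step 3: The probe.** Fix $s<t$, and put $A=t-s$. By (6), the chosen direction $u$ satisfies
$$f_t(z+Mu)-f_t(z)\le\langle g_s,u\rangle+\beta A+2D_{s,t}\le-\Delta+\beta A+2D_{s,t}+\epsilon .$$
Also, $\Delta\ge G_s-b_s$ and $G_s\ge G_t-\beta A-D_{s,t}$. Whether or not the algorithm moves in round $t$, convexity now gives
$$\begin{aligned}100\big(f_t(x_t)-f_t(z)\big)&\le-(\Delta-\beta A)_++2D_{s,t}+\epsilon\\&\le-\big(\max\{G_s,G_t\}-2\beta A\big)_++3D_{s,t}+b_s+\epsilon .\end{aligned}\tag{10}$$

Every round of $I$ has at least $\lfloor\ell/2\rfloor\ge\ell/3$ rounds of $I$ on one of its sides. Hence
$$\sum_{s<t}\big(\max\{G_s,G_t\}-2\beta(t-s)\big)_+\ge\frac12\sum_{t\in I}\sum_{A=1}^{\lfloor\ell/2\rfloor}(G_t-2\beta A)_+ .$$
If $G_t\ge4\beta$, the number of terms in the inner sum that are at least $G_t/2$ is at least
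$$\min\Big\{\frac\ell3,\frac{G_t}{8\beta}\Big\}\ge\frac\ell3\min\Big\{1,\frac{G_t}\theta\Big\}.$$
If $G_t<4\beta$, then $\phi(G_t)\le16\beta^2/\theta$. In either case, the inner sum is at least $\frac\ell6\big(\phi(G_t)-16\beta^2/\theta\big)$.

Since $x_t=z$ for $t\le s$, summing (10) over $t$ and averaging over $s$ gives
$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(z)\big)\le-\frac1{1200}\sum_{t\in I}\phi(G_t)+\frac{\bar D}{25}+\ell\Big(\frac{\beta^2}\theta+\epsilon\Big).\tag{11}$$

**Step 4: Cancellation.** Adding (9) and (11), and using $\bar D\ge\sum_tb_t$, gives
$$\mathbb E\Big[\Psi+\sum_{t\in I}\big(f_t(x_t)-f_t(z)\big)\Big]\le-\frac1{2400}\sum_{t\in I}\big(\phi(G_t)+b_t\big)+\ell\Big(\frac{\beta^2}\theta+3\epsilon\Big).$$
Exactly $\ell\,\mathbb EN$ rounds of $I$ have $S_t>\theta$. By (7), each of them has $G_t\ge\theta/2$ or $b_t\ge\theta/2$, and so $\phi(G_t)+b_t\ge\theta/4$. The first term on the right is therefore at most $-10^{-4}\ell\theta\,\mathbb EN$. Combining this with (8) proves the lemma. ∎

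### A.6 Proof of Theorem 2

We prove each bound in the minimum by its own algorithm. The learner runs the one with the smaller bound.

**The first bound.** Shamir's two-point method [2] has expected regret $O(\sqrt{dk})$ on any $k$ convex 1-Lipschitz losses over a convex subset of $\mathbb B$. Divide time into blocks of length $m=\lceil4T/Q\rceil$. In each complete block, play that method's current decision, and give it the loss of one uniformly chosen round. The sampled loss is an unbiased estimate of the block average. The regret is thus $O(m\sqrt{dT/m}+m)=O(T\sqrt{d/Q})$.

**Queries of Algorithm 1.** We may assume $V\ge T^{-2}$. Raising $V$ to this value changes the second bound by $O(1)$, because $Q\ge Cd^4\log^3T$.

Since $S_t\le2$, we have $N=0$ once $\theta\ge2$. As $\theta_0\ge\epsilon$, there are $O(\lambda)$ restarts, and the sum of $N$ over all slots is $O(d^3\lambda^2)$. The queries of the idealized run fall into three groups.

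- Tests and probes cost $O(\lambda)$ per slot.
- Slots with $\chi=1$ cost $O(d\lambda)$ each. By a Chernoff bound, there are at most $2T/(\ell d)+\lambda$ of them, except with probability $e^{-\lambda}$.
- By Lemma 1, all other work costs $O(d\lambda N)$ per slot, plus $O(d^2\lambda)$ for the final incomplete slot.

The total is $O(\lambda T/\ell+d^4\lambda^3)$, which is at most $Q$ when $C_2$ and $C$ are large enough. So the real and idealized runs agree with probability $1-O(1/T)$, and their regrets differ by $O(1)$.

**Regret of Algorithm 1.** Let $x^*$ be the best fixed decision, and let $\mathcal X'=(1-\frac1T)x^*+\frac1T\mathcal X$. Every point of $\mathcal X'$ has total loss within 2 of that of $x^*$. Sum Lemma 4 over the slots, and average over $x$ uniform on $\mathcal X'$.

Between two restarts, the logarithms telescope. By Jensen's inequality, their averaged contribution is at most
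$$\Lambda\log\frac{{\rm vol}\,\mathcal X}{{\rm vol}\,\mathcal X'}=\Lambda d\log T .$$
If the period ends in a restart, its terms $-10^{-4}\ell\theta N$ sum to at most $-2\Lambda d\log T$. Write $\Lambda_0=C_1d^2\ell\theta_0$. On a run with $k$ restarts, these contributions total at most
$$\Big(2^k-\sum_{i<k}2^i\Big)\Lambda_0\,d\log T=\Lambda_0\,d\log T .$$

The first round costs at most 2, and the incomplete slot costs at most $3V\ell^2$. Hence
$$\begin{aligned}\mathcal R_T&\le C_1d^3\ell\theta_0\log T+\frac{T\beta^2}{\theta_0}+3V\ell^2+O(1)\\&=O\big(1+V\ell^2+\beta d^3\ell^2\lambda+\beta\sqrt{d^3\ell\lambda T}\big).\end{aligned}$$
Substituting $\beta\le3V\sqrt{\lambda/d}$ and $\ell=O(\lambda T/Q)$ gives the second bound. ∎

### A.7 Proof of Corollary 1

The quantities
$$T\sqrt{d/Q},\qquad\nu dT/\sqrt Q,\qquad\nu d^{5/2}T^2/Q^2$$
are at most $\sqrt{dT}$ exactly when, respectively,
$$Q\ge T,\qquad Q\ge d\nu^2T,\qquad Q\ge d\nu^{1/2}T^{3/4}.$$
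Necessity follows from Theorem 1 when $Q\le2T$, and is immediate otherwise.

For sufficiency, take $Q=\lceil C(Q_\nu+d^4)\log^3T\rceil$. If $Q\ge2T$, run the two-point method of [2]. Otherwise $Q_\nu<T$, and the second bound of Theorem 2 is $O(LR\sqrt{dT})$. ∎
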